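# How Often Must Bids Change in Multi-platform Budget Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser spends a budget $B$ over $T$ rounds of second-price auctions on $m\ge2$ platforms whose values are unknown. Avadhanula et al. (2021) bound the regret in the regime $B\ll T$ with an algorithm that may change its bid vector in every round. We ask how few *phases*, or runs of rounds with a constant bid vector, are enough. Assume a fixed reserve price of at most $1/2$, and let $B/m$ and $T/B$ both be at least a fixed power of $T$. For $g$ between a large power of $\log T$ and a small power of $T$, we prove that the number of phases needed for regret $g\sqrt{mB}$ is
$$\Theta\left(m\log\left(1+\frac{\log T}{m\log g}\right)\right).$$
This holds for continuous bids and for every set of at most $T$ bids that contains $0$ and $1/2$. For polylogarithmic $g$, the answer grows from $\log\log T$ with two platforms to $\log T/\log\log T$ with many, although feedback needs to be read only $O(\log\log T)$ times. We also show that with $s$ phases, $m\ge3s$, large $B/m$ and $T/B\ge(B/m)^{Cs}$ for an absolute constant $C$, the regret is $\Omega(m^{1/3}B^{2/3})$ for continuous bids and $\Omega(B)$ for the bids $\{0,1/2\}$. All lower bounds hold even when the price distributions are known.

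## 1 Introduction

A campaign that runs on several advertising platforms has to learn which of them deserve its money while it is spending that money. Avadhanula, Colini-Baldeschi, Leonardi, Sankararaman and Schrijvers [1] model this task as a problem of bandits with knapsacks in which an arm is an $m$-tuple of bids. Up to logarithmic factors, they give regret $OPT\sqrt{mn/B}+\sqrt{mn\,OPT}$ for $n$ discrete bids, and $m^{1/3}B^{2/3}$ for continuous bids with a fixed reserve price. These bounds scale with the budget rather than the horizon, which matters because most campaigns have $B\ll T$.

Their motivation is a central engine that fixes one bid per platform for a whole batch of requests. Their algorithm, however, may choose a new tuple in each of the $T$ rounds. In classical stochastic bandits, $O(\log\log T)$ batches suffice for near-optimal regret. The engine can sample all platforms at once, so one might hope that it needs only $O(\log\log T)$ tuples.

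We show that this improvement is impossible, and we find the best one that is possible. The obstacle is that a phase has the same length on every platform. Suppose that platform $i$ offers an impression at the reserve price with probability $a_i$ and is expensive otherwise. In a phase of length $\ell$, the advertiser can buy about $a_i\ell$ cheap impressions there or none. To compare the platforms, it needs a similar number of impressions from each. When $B\ll T$, every platform with $a_i\gg B/T$ can absorb the entire budget, so the relevant rates span many orders of magnitude. The phase lengths must then cover all of these scales.

**Modeling choices.** We count changes of the bid vector, that is, switches between the arms of [1]. A change counts once, however many platforms it affects. The lower bounds allow a policy to randomize, to know the price distributions, and to decide after every round whether to end the phase. Our algorithm knows no distribution and commits to many phases at a time. It uses the per-auction feedback of the formal model in [1]. Its purpose is to show that the lower bound is tight, and we make no claim about its running time. We have not optimized constants.

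### 1.1 Overview of Contributions

Throughout, $2\le m\le B\le T$ and the reserve price is a fixed constant. Write
$$\Psi(g)=m\ln\left(1+\frac{\ln T}{m\ln g}\right),\qquad \Lambda=\frac{\ln T}{\ln(B/m)}.$$

- **Lower bound.** Let the reserve price be at most $1/2$, and let the bids $0$ and $1/2$ be available. For $1\le g\le c(B/m)^{1/6}$, with $c$ a small constant, regret $g\sqrt{mB}$ requires $\Omega(\min\{m,\log(T/8B)/\log(2g)\})$ phases (Theorem 5.1). In particular, regret $O(\sqrt{mB})$ requires $\Omega(\log(T/B))$ phases once $m\ge\log(T/B)$ and $B/m$ is large.

- **Algorithm and tightness.** For $g$ between a polylogarithm and $\sqrt{B/m}$, regret $g\sqrt{mB}$ is achievable with $O(\Psi(g)+\Lambda^2)$ phases, reading feedback $O(\Lambda+\log\log T)$ times (Theorems 3.6 and 4.2). In the regime of the abstract, a refinement of the lower bound shows that $\Theta(\Psi(g))$ is optimal for every $m\ge2$ (Corollary 5.5).

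- **A barrier at $m^{1/3}B^{2/3}$.** With continuous bids and known price distributions, three phases give regret $\tilde O(m^{1/3}B^{2/3})$ (Proposition 4.3). If $m\ge3s$, $B/m$ is large and $T/B\ge(B/m)^{Cs}$, then $s$ phases do no better. With the bids $\{0,1/2\}$, they lose a constant fraction of $OPT$ (Corollary 5.6).

Section 5 of [1] sketches an $\Omega(m^{1/3}B^{2/3})$ lower bound for unrestricted policies. The sketch uses a reward function that is not monotone in the bid, which a second-price auction cannot produce. Theorem 4.2 rules out such a bound when the reserve price is fixed and $B/m$ is a power of $T$. Corollary 5.6 shows that the rate is nevertheless a true barrier for policies with few phases.

### 1.2 Additional Related Work

**Batches and switches.** The $\log\log T$ phenomenon appears in Cesa-Bianchi, Dekel and Shamir [4], Perchet et al. [11] and Gao et al. [8]. Simchi-Levi and Xu [14] determine the regret exponent under a limit on switches.

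The closest work is by Simchi-Levi, Xu and Zhao [15], on bandits with knapsacks with $k$ arms, $d$ resources and $s$ switches. For fixed $k,d$ and budgets $\Omega(T)$, they obtain the rate $\tilde\Theta(T^{1/(2-2^{-\nu})})$ with $\nu=\lfloor(s-d-1)/(k-1)\rfloor$. Their algorithm, applied to bid tuples, uses a number of switches exponential in $m$. Their lower bound relies on sampling one arm at a time, whereas one bid vector can sample every platform. Our bounds address small budgets, and they stop growing with $m$ beyond $m\approx\log T$.

Ruan, Yang and Zhou [12] prove that linear bandits need a nearly logarithmic number of policy switches when contexts are adversarial, while $O(\log\log T)$ batches suffice when they are stochastic. Our instances are i.i.d., and the extra switches are not needed for reacting to feedback. Kim, Vojnović and Oh [10] obtain $O(\log\log T)$ rounds of oracle calls in combinatorial semi-bandits without budgets.

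**Bidding on several platforms.** Sankararaman and Slivkins [13] treat semi-bandits with knapsacks, Deng et al. [6] learn per-channel budgets, and Huang et al. [9] count the trials needed before a campaign is deployed. These works concern different measures of complexity.

**Techniques.** Our algorithm combines elimination over mixtures [3, 15], a penalized objective [2], a minimax exploration design [7], and the harmonic-sum bound for one-sided feedback [5]. We add a rounding step that aligns the switching times of the platforms. Lemma 5.2 is a change of measure at a stopping time, in the spirit of [14]. Lemma 5.3 is a known olympiad problem (USAMO 1996). The new ingredients of the lower bound are the instance with many rates and the use of these lemmas to count time scales.

## 2 Ad Platform Optimization with Few Bid Changes

We use the model of [1]. The bid set $\mathcal B$ is either $[0,1]$ or a finite set $0=b_0<b_1<\dots<b_n\le1$. In round $t$, platform $i$ draws a price $p_t(i)\in[p_0,1]$ and a value $v_t(i)\in[0,1]$ of mean $\mu_i$. All draws are independent, and their distributions do not depend on $t$. The reserve price $p_0>0$ is a known constant, on which asymptotic notation may depend.

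The advertiser chooses $\mathbf b_t\in\mathcal B^m$ before the draws. If $b_t(i)\ge p_t(i)$, it wins on platform $i$, pays $p_t(i)$, earns $v_t(i)$, and observes both. Otherwise it learns only that it lost.

Let $\tau$ be the first round in which total spend exceeds $B$, or $T$ if there is no such round. Rewards are counted through round $\tau$, by which time at most $B+m$ has been spent. Let $OPT$ be the best expected reward of a policy that knows the distributions. The regret of a policy is $OPT$ minus its expected reward.

A *phase* is a maximal interval of rounds in $\{1,\dots,\tau\}$ on which $\mathbf b_t$ is constant, and $S$ denotes the number of phases. Let $S^*(g)$ be the infimum of the worst-case value of $\mathbb E[S]$ over all policies with regret at most $g\sqrt{mB}$ on every instance.

We use the following estimate, valid for fixed $\lambda>1$ and all $u>0$:
$$\sum_{j\ge0}\min\{m,u\lambda^{-j}\}=\Theta\big(m\ln(1+u/m)\big).\tag{1}$$
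For $u\le m$ the sum is geometric. For $u>m$, exactly $1+\lfloor\log_\lambda(u/m)\rfloor$ terms equal $m$, and the others sum to $O(m)$.

## 3 Discrete Bid Spaces

A *plan* is an array $y\in[0,1]^{m\times n}$ with $y_{i1}\ge\dots\ge y_{in}$ for every $i$. The entry $y_{ij}$ is the fraction of rounds in which the bid on platform $i$ is at least $b_j$. Put $y_{i,n+1}=0$. An array $f$ with $f_{i0}=0$ defines the linear function
$$f(y)=\sum_{i}\sum_{j\ge1}y_{ij}(f_{ij}-f_{i,j-1})=\sum_{i}\sum_{j\ge1}(y_{ij}-y_{i,j+1})f_{ij}.\tag{2}$$
Let $w_{ij}$, $r_{ij}=\mu_iw_{ij}$ and $c_{ij}$ be the win probability, expected reward and expected cost of bid $b_j$ on platform $i$. Then $r(y)\le w(y)\le c(y)/p_0$.

Put $\rho=B/T$ and $V=\max\{r(y):c(y)\le\rho\}$. Scaling an infeasible plan by $\rho/c(y)$ shows that every plan satisfies
$$r(y)\le V+(c(y)-\rho)^+/p_0.\tag{3}$$

**Claim 3.1.** $OPT\le TV+m/p_0$.

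*Proof.* Given a policy, let $y_{ij}=\frac1T\mathbb E\,|\{t\le\tau:b_t(i)\ge b_j\}|$. Its expected reward is $Tr(y)$, and its expected spend is $Tc(y)\le B+m$. Apply (3). ∎

Define
$$\Phi(y)=r(y)-\frac2{p_0}(c(y)-\rho)^+,\qquad \operatorname{gap}(y)=V-\Phi(y).$$
The gap is convex. By (3),
$$\frac{(c(y)-\rho)^+}{p_0}\le\operatorname{gap}(y)\le\frac{3m}{p_0},\qquad w(y)\le\frac{\rho}{p_0}+\operatorname{gap}(y).\tag{4}$$

To *execute* $y$ for $\ell$ rounds, bid on platform $i$ in the $t$-th of these rounds the largest $b_j$ with $t\le\lceil\ell y_{ij}\rceil$, or $0$ if there is none. If $y$ takes $d$ distinct values in $(0,1)$, this uses at most $d+1$ phases. Ignoring the budget, the expected reward is at least $\ell r(y)$ and the expected spend is at most $\ell c(y)+m$, by (2).

We analyze policies on a *virtual run* that continues to round $T$ regardless of the budget. It agrees with the real run through round $\tau$.

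**Claim 3.2.** Suppose that a policy executes adaptively chosen plans $y^1,\dots,y^K$ for fixed lengths $\ell_1,\dots,\ell_K$ that sum to $T$. Let $\Gamma=\mathbb E\sum_k\ell_k\operatorname{gap}(y^k)$ in the virtual run. Then its real expected reward is at least $TV-O(\Gamma+mK+\sqrt{mB})$.

*Proof.* The virtual expected reward is at least $TV-\Gamma$. Let $Q$ be the virtual total spend. Every win costs at least $p_0$, so at most $(Q-B)^+/p_0$ wins occur after round $\tau$.

Write $Q=\bar Q+M$, where $\bar Q$ sums the conditional expected spends of the rounds and $M$ is a sum of martingale differences. By (4),
$$\bar Q\le B+\sum_k\ell_k\operatorname{gap}(y^k)+mK.$$
The spend in a round lies in $[0,m]$, so $\mathbb EM^2\le m\,\mathbb EQ\le m(B+\Gamma+mK)$. Hence $\mathbb E(Q-B)^+=O(\Gamma+mK+\sqrt{mB})$. ∎

Let $\mathcal X=\{0,1/T,2/T,\dots,n\}$. Each $x\in\mathcal X^m$ defines a *threshold plan*
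$$y(x)_{ij}=\min\{1,(x_i-j+1)^+\},$$
which mixes at most two adjacent bids on each platform. Let $x^*$ maximize $\Phi(y(x))$ over $\mathcal X^m$. Then
$$\operatorname{gap}(y(x^*))\le m/T.\tag{5}$$
To see this, take a plan attaining $V$ and choose real thresholds that give the same win probability on each platform. The reward is unchanged. The cost does not increase, because a threshold plan buys from the cheapest price intervals first. Rounding the thresholds down to $\mathcal X$ loses at most $m/T$ in reward.

The algorithm uses two subroutines. The first explores a set of threshold plans.

**Lemma 3.3.** Every nonempty $\Pi\subseteq\mathcal X^m$ carries a distribution $\pi$ such that, with $q_i(u)=\pi\{x':x'_i\ge u\}$, every $x\in\Pi$ satisfies
$$\min_iq_i(x_i)\ge\frac1{2m},\qquad\sum_i\frac1{q_i(x_i)}\le2m\ln(1+m).$$

*Proof.* For distributions $\pi_1,\pi'$ on $\Pi$, let
$$F(\pi_1,\pi')=\sum_i\mathbb E_{x\sim\pi'}\frac1{1/m+\pi_1\{x':x'_i\ge x_i\}}.$$
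This function is continuous, convex in $\pi_1$ and linear in $\pi'$. Suppose that $\pi_1=\pi'$, and let $\theta_1,\theta_2,\dots$ be the probabilities of the values of $x_i$, from the largest value down. The $i$-th summand is
$$\sum_h\frac{\theta_h}{1/m+\theta_1+\dots+\theta_h}\le\int_0^1\frac{du}{1/m+u}=\ln(1+m).$$
By the minimax theorem, some $\pi_1$ satisfies $F(\pi_1,\pi')\le m\ln(1+m)$ for all $\pi'$. Let $\pi_2$ pick a uniform $i$ and return a point of $\Pi$ that maximizes $x_i$. Take $\pi=(\pi_1+\pi_2)/2$. ∎

The second subroutine makes different platforms switch at the same times.

**Lemma 3.4.** Let $G>1$, and let $f_1,f_2$ be linear functions. Suppose that the positive entries of a plan $\bar y$ occupy $d$ of the intervals $(G^{-h-1},G^{-h}]$, $h\ge0$. Then some plan $y$ with at most $2d+2$ distinct positive values satisfies
$$f_1(y)=f_1(\bar y),\qquad f_2(y)=f_2(\bar y),\qquad\bar y/G\le y\le G\bar y.$$

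*Proof.* Consider the plans that satisfy the two equations, vanish where $\bar y$ does, and keep every other entry in the closure of its interval. They form a polytope containing $\bar y$. Let $y$ be a vertex.

Suppose that $y$ takes three distinct positive values that are not endpoints of occupied intervals. Shift all entries having these values by $\epsilon_1,\epsilon_2,\epsilon_3$, respectively. Some nonzero choice of shifts preserves both equations. Equal entries move together, so small multiples of this choice, of either sign, also preserve all inequalities. This contradicts the choice of $y$. ∎

We now fix the parameters. Let $L=\ln(4mnT^2)$ and assume
$$L^{C_1}\le g\le\sqrt{B/m},\tag{6}$$
where $C_1$ is a sufficiently large constant depending only on $p_0$. Put $R_0=\sqrt{gmB}\le B$ and $\Delta_1=3m/p_0$. Define
$$\kappa_k=\min\left\{1,\frac{\Delta_k}{\rho}\right\},\qquad G_k=\left(\frac{\kappa_kR_0}{m}\right)^{1/6},\qquad\Delta_{k+1}=\frac{\Delta_k}{G_k},\qquad\delta_k=\frac{\Delta_k}{8G_k^2}.$$
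Epoch $k$ has length $\ell_k=\lceil R_0/\Delta_k\rceil$. The last epoch $K$ is the first to reach round $T$, and it is truncated there.

> **Algorithm 1: Multi-platform bidding with aligned switches**
>
> Set $\Pi_1=\mathcal X^m$ and $\hat r^0=\hat c^0=0$. For $k=1,\dots,K$:
>
> 1. Apply Lemma 3.3 to $\Pi_k$, and let $\bar y^k=\mathbb E_{x\sim\pi}\,y(x)$.
> 2. Apply Lemma 3.4 to $\bar y^k$, with $G_k$ and the functions $\hat r^{k-1},\hat c^{k-1}$, to obtain $y^k$.
> 3. Execute $y^k$ for $\ell_k$ rounds.
> 4. Whenever $y^k_{ij}>0$, let $N_{ij}=\lceil\ell_ky^k_{ij}\rceil$. Let $\hat r^k_{ij}$ and $\hat c^k_{ij}$ be the average reward and cost that bid $b_j$ would have had on platform $i$ in the first $N_{ij}$ rounds of the epoch.
> 5. Let $\hat\Phi_k=\hat r^k-\frac2{p_0}(\hat c^k-\rho)^+$. Let $\Pi_{k+1}$ consist of those $x\in\Pi_k$ for which $\hat\Phi_k(y(x))$ is within $2\delta_k$ of its maximum over $\Pi_k$.

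Step 4 is possible because the actual bid is at least $b_j$ in those rounds. The estimates exist only on the support of $y^k$. This suffices, because every $x\in\Pi_k$ satisfies
$$G_k\,y^k_{ij}\ge\bar y^k_{ij}\ge q_i(x_i)\,y(x)_{ij},\tag{7}$$
and the plans of the next epoch are supported within the union of the supports of these $y(x)$.

### 3.1 Analysis of the algorithm

We first record some properties of the schedule. If $k<K$, then $\ell_k<T$, so $\kappa_k\ge R_0/B$ and $G_k^6\ge g$. The same bound holds for $k=1$, since $\kappa_1=1$. Also $G_{k+1}^6\ge G_k^5$ for $k<K$. Thus $\Delta_k$ and $G_k$ are nonincreasing, and by (6), for all $k\le K$,
$$G_k\ge g^{1/8}\ge\left(\frac{240L^2}{p_0^2}\right)^2,\qquad\Delta_k\ge\rho\kappa_k=\frac{B}{R_0}\cdot\frac{mG_k^6}{T}\ge\frac{2m}T.\tag{8}$$

Condition on the history before epoch $k$. Each estimate in Step 4 averages $N_{ij}$ independent variables in $[0,1]$ of variance at most $w_{ij}$. By Bernstein's inequality, its error exceeds $\sqrt{2w_{ij}L/N_{ij}}+L/N_{ij}$ with probability at most $2e^{-L}$. Call the virtual run *clean* if this never happens. Since $K\le T$, the run is clean with probability at least $1-1/T$.

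**Claim 3.5.** In a clean run, for every $k\le K$, we have $x^*\in\Pi_k$, $\operatorname{gap}(y(x))\le\Delta_k$ for all $x\in\Pi_k$, and $\operatorname{gap}(y^k)\le2\Delta_k$.

*Proof.* The case $k=1$ follows from (4). Assume the claim for some $k<K$, and let $\epsilon=\kappa_kG_k^{-5/2}\le1$. Put $e_{i0}=0$, and on the support of $y^k$ put
$$e_{ij}=\epsilon w_{ij}+\frac{2L}{\epsilon N_{ij}}.$$
By the inequality of arithmetic and geometric means, $e_{ij}$ bounds the errors of $\hat r^k_{ij}$ and $\hat c^k_{ij}$. By the second form of (2), every plan $z$ on this support satisfies
$$|\hat\Phi_k(z)-\Phi(z)|\le3e(z)/p_0.\tag{9}$$
Moreover, $e_{ij}$ is nondecreasing in $j$. By the first form of (2), the linear function $e$ has nonnegative coefficients.

Let $x\in\Pi_k$. On platform $i$, the plan $y(x)$ uses at most two bids $b_j$, each with weight at most $y(x)_{ij}$. By (7), $N_{ij}\ge\ell_kq_i(x_i)y(x)_{ij}/G_k$. By (4), $w(y(x))\le2\Delta_k/(p_0\kappa_k)$. Lemma 3.3 and $\ell_k\ge R_0/\Delta_k$ now give
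$$
\begin{aligned}
e(y(x))&\le\epsilon\,w(y(x))+\frac{4LG_k}{\epsilon\ell_k}\sum_i\frac1{q_i(x_i)}\\
&\le\frac{2\epsilon\Delta_k}{p_0\kappa_k}+\frac{8L^2G_km\Delta_k}{\epsilon R_0}\\
&\le\frac{10L^2}{p_0}\,\Delta_kG_k^{-5/2}.
\end{aligned}
$$
Together with (8), this yields
$$3e(y(x))/p_0\le\delta_k\qquad\text{for all }x\in\Pi_k.\tag{10}$$
By (9) and (10), $x^*$ survives Step 5. By (5) and (8), every survivor has gap at most $m/T+4\delta_k\le\Delta_{k+1}$.

It remains to treat the rounded plan. By convexity, $\operatorname{gap}(\bar y^{k+1})\le\Delta_{k+1}$. By linearity, $3e(\bar y^{k+1})/p_0\le\delta_k$. Since $y^{k+1}\le G_k\bar y^{k+1}$, we also have $3e(y^{k+1})/p_0\le G_k\delta_k$. Rounding preserves $\hat\Phi_k$, so two applications of (9) give
$$\operatorname{gap}(y^{k+1})\le\Delta_{k+1}+(1+G_k)\delta_k\le2\Delta_{k+1}.\qquad∎$$

**Theorem 3.6.** Let $2\le m\le B\le T$, let $\mathcal B$ be finite, and assume (6). Algorithm 1 has regret at most $g\sqrt{mB}$. It has $O(\Lambda+\ln\ln T)$ epochs and always uses $O(\Psi(g)+\Lambda^2)$ phases.

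*Proof.* We first count the phases of one epoch. Fix $i$, and apply (7) to a point of $\Pi_k$ that maximizes $x_i$. It shows that all positive entries in row $i$ of $\bar y^k$ are at least $1/(2m)$, except possibly one, which is at least $1/(2mT)$. So in Lemma 3.4,
$$d\le\min\{m+1+\log_{G_k}(2m),\ 1+\log_{G_k}(2mT)\}.$$
Since $2\le G_k\le T$, epoch $k$ uses $O(\min\{m,\ln T/\ln G_k\})$ phases.

While $\Delta_k\ge\rho$, we have $G_k\ge(B/m)^{1/12}$. As $\Delta_1/\rho\le3T/p_0$, there are $O(\Lambda)$ such epochs. They use $O(\Lambda^2)$ phases in total.

Once $\Delta_k<\rho$, we have $\ln G_{k+1}=\frac56\ln G_k$. Read backwards from the last epoch, the values $\ln G_k$ of these epochs are at least $\frac18(6/5)^j\ln g$ for $j=0,1,\dots$. So there are $O(\ln\ln T)$ of them, and by (1) they use $O(\Psi(g))$ phases.

Finally, $K=O(L)$ and $\ell_k\Delta_k\le R_0+\Delta_1=O(R_0)$. Runs that are not clean contribute at most $3m/p_0$ to $\Gamma$, so Claim 3.5 gives $\Gamma=O(LR_0)$. By Claims 3.1 and 3.2, the regret is $O(L\sqrt{gmB})$. This is at most $g\sqrt{mB}$ by (6). ∎

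## 4 Continuous Bid Spaces

The number of bids enters Theorem 3.6 only through $L$, so we can afford a fine grid. Let $n=\lceil B\rceil$ and $b_j=j/n$, and define $V$ on this grid.

**Lemma 4.1.** For $\mathcal B=[0,1]$, we have $OPT\le TV+O(m)$.

*Proof.* Given a policy, let $\phi_i(p)=\frac1T\mathbb E\,|\{t\le\tau:b_t(i)\ge p\}|$. Let $y_{ij}$ be the mean of $\phi_i(p)$ when $p$ is a price of platform $i$ conditioned to lie in $(b_{j-1},b_j]$. If this interval has probability zero, put $y_{ij}=\phi_i(b_j)$.

Since $\phi_i$ is nonincreasing, $y$ is a plan. Over $T$ rounds it has the same expected number of wins as the policy in each interval on each platform. So the policy's expected reward is $Tr(y)$. Prices within an interval differ by at most $1/n$, and the policy wins at most $(B+m)/p_0$ times. Hence $Tc(y)\le B+m+2/p_0$. Apply (3). ∎

Using this lemma in place of Claim 3.1 proves the following.

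**Theorem 4.2.** Theorem 3.6 also holds for $\mathcal B=[0,1]$, with $n=\lceil B\rceil$ in the definition of $L$.

For comparison with the lower bounds, we record what explore-then-commit achieves.

**Proposition 4.3.** If $\mathcal B=[0,1]$ and the price distributions are known, three phases suffice for regret $O(m^{1/3}B^{2/3}\sqrt{\ln m})$.

*Proof.* Bid $1$ everywhere for $\ell=\lceil(B/m)^{2/3}\rceil$ rounds. The empirical mean values satisfy $\mathbb E\max_i|\hat\mu_i-\mu_i|=O(\sqrt{\ln m/\ell})$.

Then execute a vertex $y$ of the polytope of grid plans with $c(y)\le\rho$, chosen to maximize the estimated reward. By the perturbation argument of Lemma 3.4, $y$ takes at most one value in $(0,1)$, so it needs at most two phases. Feasible plans have $w\le\rho/p_0$, so $\operatorname{gap}(y)\le(2\rho/p_0)\max_i|\hat\mu_i-\mu_i|$. Thus $\Gamma=O(m\ell+B\sqrt{\ln m/\ell})$. Apply Claim 3.2 and Lemma 4.1. ∎

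## 5 Lower Bounds

Assume that $2\le m\le B$, $T>8B$, $p_0\le1/2$ and $\{0,1/2\}\subseteq\mathcal B$. Put
$$H=\ln\frac T{8B},\qquad a_i=e^{-iH/m}\quad(i=1,\dots,m).$$
The price on platform $i$ is $1/2$ with probability $a_i$ and $1$ otherwise. We call a win at price $1/2$ *cheap*. Note that $a_iT\ge8B$ for every $i$.

Values are Bernoulli. In the instance $\mathcal I_0$, all means are $1/2$. In the instance $\mathcal I_{j,\gamma}$, where $0<\gamma\le1/4$, the mean of platform $j$ is raised to $1/2+\gamma$. All these instances have the same price distributions. We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under $\mathcal I_0$. Let $\eta=1/100$ and $C_0=576/\eta^6$.

**Theorem 5.1.** Let $g\ge1$, $R=g\sqrt{mB}$ and $\omega=\ln(C_0g^2)$. Suppose that a policy has regret at most $R$ on $\mathcal I_0$ and on every $\mathcal I_{j,\gamma}$.

(a) If $R\le(mB^2/C_0)^{1/3}$, or if $1\notin\mathcal B$ and $R\le B/2400$, then
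$$\mathbb E_0S\ge0.45\min\{m,H/\omega\}.$$

(b) Summing over the integers $k\ge0$ with $2^k\omega\le\frac14\min\{H,\ln(B/m)\}$,
$$\mathbb E_0S\ge\frac15\sum_k\min\left\{m,\frac H{2^k\omega}\right\}.$$

Fix such a policy. Let $N_i(t)$ count its wins on platform $i$ through round $t$, and let $N(t)=\sum_iN_i(t)$. Let $Z_i$ count its wins at price $1$ on platform $i$ through round $\tau$. The total spend is $\frac12(N(\tau)+\sum_iZ_i)\le B+m$, so
$$U:=2B+2m-N(\tau)\ge\sum_iZ_i\ge0.$$

Bidding $1/2$ on platform $j$ alone wins at least $\min\{Y,2B\}$ times, where $Y$ is binomial with mean at least $8B$. Chebyshev's inequality gives $\mathbb E(2B-Y)^+\le2B\,\mathbb P(Y<2B)\le4/9$. Hence $OPT\ge\mu_j(2B-1)$.

On $\mathcal I_{j,\gamma}$, the expected reward of our policy is
$$\sum_i\mu_i\,\mathbb EN_i(\tau)=\mu_j\,\mathbb EN(\tau)-\gamma\,\mathbb E[N(\tau)-N_j(\tau)].$$
Since $\mu_j(2m+1)\le2m\le2R$, the regret bound implies
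$$\tfrac12\,\mathbb EU+\gamma\,\mathbb E[N(\tau)-N_j(\tau)]\le3R.\tag{11}$$
The same calculation with $\gamma=0$ gives $\mathbb E_0U\le6R$.

Let $\sigma(x)$ be the first round with $N(t)\ge x$, truncated at $\tau$, and put $\sigma(0)=0$. Then $N(\sigma(x))\le x+m$. Define
$$\nu(x)=\frac{\eta^4x^2}{72R^2},\qquad W(x)=\frac{8x}{\eta^2m\,\nu(x)}=\frac{C_0R^2}{mx}.$$
The first lemma says that no platform may fall far behind the others.

**Lemma 5.2.** If $24R/\eta\le x\le B$, then $\mathbb P_0\big(N_j(\sigma(x))\le\nu(x)\big)\le3\eta$ for every $j$.

*Proof.* Let $\gamma=6R/(\eta x)\le1/4$, so that $\nu:=\nu(x)=\eta^2/(2\gamma^2)$. Since $x\le B\le R^2$, we have $\nu\le x/2$. Let $A$ be the event that $N(\sigma(x))\ge x$ and $N_j(\sigma(x))\le\nu$. On $A$ we have $N(\tau)-N_j(\tau)\ge x/2$. By (11), the probability of $A$ under $\mathcal I_{j,\gamma}$ is at most $6R/(\gamma x)=\eta$.

Generate the values of successive wins on platform $j$ from an i.i.d. list. The event $A$ depends on this list only through its first $\lfloor\nu\rfloor$ entries, because $A$ fails as soon as a further entry is needed by round $\sigma(x)$. All other randomness has the same law in both instances. Each entry contributes Kullback–Leibler divergence $-\frac12\ln(1-4\gamma^2)\le4\gamma^2$. Pinsker's inequality gives $\mathbb P_0(A)\le\eta+\sqrt{2\nu\gamma^2}=2\eta$.

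Finally, $\mathbb P_0(N(\tau)<x)\le\mathbb P_0(U\ge B)\le6R/B\le\eta$. ∎

The second lemma says that combining phases does not create new time scales.

**Lemma 5.3.** For positive numbers $\ell_1\le\dots\le\ell_s$, let $P_h=\ell_1+\dots+\ell_h$. Every nonempty subset sum lies in $[P_h/2,P_h]$ for some $h\le s$.

*Proof.* Given a subset sum $D$, take the least $h$ with $D\le P_h$. Since $D>P_{h-1}$, where $P_0=0$, the subset contains an index at least $h$. So $D\ge\ell_h$, and $2D\ge P_{h-1}+\ell_h=P_h$. ∎

We now count the phases in a window of rounds.

**Lemma 5.4.** Let $0<x\le B$, and suppose that either

(i) $x'=x/W(x)\ge R$, or

(ii) $x'=0$, $x\ge24R/\eta$ and $1\notin\mathcal B$.

Let $s$ be the number of phases that meet the window $(\sigma(x'),\sigma(x)]$. Then
$$\mathbb E_0s\ge\frac{0.9\,m}{1+\lfloor m\ln W(x)/H\rfloor}.$$

*Proof.* Since $W(x)\ge C_0$, we have $x\ge24R/\eta$ in both cases. Write $\nu=\nu(x)$. Call a round of the window *active for $i$* if $b_t(i)\ge1/2$, and let $D_i$ be the number of such rounds. Whether a round is active is decided before its prices are drawn. An active round gives a cheap win with probability $a_i$.

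We discard five kinds of platforms, and bound the expected number of each kind under $\mathcal I_0$.

1. *Platforms with $N_i(\sigma(x))\le\nu$.* Lemma 5.2 gives the bound $3\eta m$.

2. *Platforms with $N_i(\sigma(x'))>\nu/4$.* There are none in case (ii). In case (i), $m\le R\le x'$, so there are at most $4(x'+m)/\nu\le8x'/\nu=\eta^2m$.

3. *Platforms with $Z_i>\nu/4$.* There are none in case (ii). In case (i), the bound is $4\,\mathbb E_0U/\nu\le24x'/\nu=3\eta^2m$.

4. *Platforms with $a_iD_i>2x/(\eta m)$.* The sum $\sum_ia_i\mathbb E_0D_i$ is the expected number of cheap wins in the window, which is at most $x+m\le2x$. Markov's inequality gives the bound $\eta m$.

5. *Platforms with $a_iD_i<\eta\nu/2$ and at least $\nu/2$ cheap wins in the window.* The first $\lfloor\eta\nu/(2a_i)\rfloor$ active rounds, or all of them if there are fewer, give at most $\eta\nu/2$ cheap wins in expectation. Markov's inequality again gives the bound $\eta m$.

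At least $0.9m$ platforms remain in expectation. By items 1–3, each of them has at least $\nu/2$ cheap wins in the window. By items 4 and 5, each therefore satisfies
$$\frac{\eta\nu}2\le a_iD_i\le\frac{2x}{\eta m}.$$

The phases cut the window into $s$ pieces, and every $D_i$ is a subset sum of their lengths. By Lemma 5.3, the rate $a_i$ of a remaining platform lies in one of the $s$ intervals
$$\left[\frac{\eta\nu}{2P_h},\ \frac{4x}{\eta mP_h}\right].$$
The endpoints of each interval have ratio $W(x)$. The numbers $\ln a_i$ are spaced $H/m$ apart, so an interval contains at most $1+\lfloor m\ln W(x)/H\rfloor$ rates. Taking expectations proves the lemma. ∎

*Proof of Theorem 5.1.* For (a), take $x=B$, so that $\ln W(x)=\omega$. The first hypothesis is equivalent to $B/W(B)\ge R$, which is case (i) of Lemma 5.4. The second hypothesis is case (ii). In both cases,
$$\mathbb E_0S\ge\frac{0.9m}{1+m\omega/H}\ge0.45\min\{m,H/\omega\}.$$

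For (b), put $W_k=\exp(2^k\omega)$ and $x_k=BW_0/W_k$. Then $W(x_k)=W_k$ and $x_{k+1}=x_k/W_k$. Every $k$ in the sum has $W_k^2\le\sqrt{B/m}\le R/m$, so
$$x_{k+1}=\frac{C_0R^2}{mW_k^2}\ge R.$$
Thus Lemma 5.4 applies to the disjoint windows $(\sigma(x_{k+1}),\sigma(x_k)]$. If $s_k$ phases meet the $k$-th window, it contains at least $s_k-1$ changes of the bid vector. Hence $S\ge\sum_k(s_k-1)$.

Let $u=H/(2^k\omega)\ge4$. If $u>m$, the lemma gives $\mathbb E_0s_k-1\ge0.9m-1\ge m/5$. If $u\le m$, it gives $\mathbb E_0s_k-1\ge0.45u-1\ge u/5$. Summing over $k$ completes the proof. ∎

Part (b) matches the algorithm for every number of platforms.

**Corollary 5.5.** Fix $\alpha\in(0,1)$ and $p_0\le1/2$. Let $\mathcal B$ be $[0,1]$, or a set of at most $T$ bids containing $0$ and $1/2$. There is a constant $C$ such that, for all large $T$, if
$$m\ge2,\qquad\min\{B/m,\ T/B\}\ge T^\alpha,\qquad(\ln T)^C\le g\le T^{\alpha/20},$$
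then
$$S^*(g)=\Theta\left(m\ln\left(1+\frac{\ln T}{m\ln g}\right)\right).$$
The constants depend only on $\alpha$ and $p_0$.

*Proof.* Condition (6) holds, $\Lambda\le1/\alpha$, and $\Psi(g)=\Omega(1)$. So Theorems 3.6 and 4.2 give the upper bound.

For large $T$, we have $\omega\le3\ln g$ and $\frac14\min\{H,\ln(B/m)\}\ge\frac\alpha5\ln T$. Put $u=\alpha\ln T/(5\omega)\ge1$. Theorem 5.1(b) gives
$$S^*(g)\ge\frac15\sum_{k\ge0:\,2^k\le u}\min\{m,u2^{-k}\}.$$
The omitted terms, with $2^k>u$, total at most $2$, while the first term is at least $1$. So this sum is at least a third of the infinite sum. By (1), it is $\Omega(m\ln(1+u/m))$. This is $\Omega(\Psi(g))$, because $u\ge\alpha\ln T/(15\ln g)$. ∎

Part (a) shows that for long horizons, extra phases may bring almost no improvement.

**Corollary 5.6.** Let $s\ge1$, $m\ge3s$, $B\ge C_0^2m$ and $T\ge8B(C_0B/m)^{3s}$. Every policy with $\mathbb E_0S\le s$ has, on one of the instances above, regret greater than

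- $(mB^2/C_0)^{1/3}$ if $\mathcal B=[0,1]$;
- $B/2400$ if $\mathcal B=\{0,1/2\}$.

*Proof.* Suppose otherwise, and let $R$ be the stated quantity. In both cases $\sqrt{mB}\le R\le B$. Hence $\omega\le\ln(C_0B/m)$ and $H/\omega\ge3s$. Theorem 5.1(a) gives $\mathbb E_0S\ge1.35s$, a contradiction. ∎

By Proposition 4.3, the first bound is tight up to a factor $O(\sqrt{\ln m})$ for every $s\ge3$ when the price distributions are known. The second is tight up to a constant, since $OPT=O(B)$.

## 6 Conclusion

We determined, up to constant factors, how many bid vectors are needed to reach a given regret when $B/m$ and $T/B$ are polynomially large. With many platforms, near-square-root regret requires a nearly logarithmic number of phases, although a doubly logarithmic number of feedback reports is enough. The difference comes from the need to use different time scales on different platforms. An engine that can send each platform a timetable of bids needs only the $O(\log\log T)$ epochs of Algorithm 1.

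Two questions remain. Our bounds need not match when $T$ is superpolynomial in $B/m$, because of the term $\Lambda^2$. Also, our hard instances have an atom at the lowest price, as happens when a reserve price binds. We do not know how many phases are needed for continuous bids when prices have bounded densities.
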